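\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\err}{\mathrm{err}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A short proof of node-wise error bounds under the directed degree corrected mixed membership model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of Qing's error bounds for DiMSC, a spectral estimator of mixed memberships in directed networks. We measure the quality of a selected corner by the $l_1$ distance of its membership vector from a pure one. Both corner-hunting routines then have short direct analyses, and no inverse matrix has to be perturbed. Our main theorem uses no outside result except the scalar Bernstein inequality. Qing's bound for column nodes follows with no extra hypothesis. The bound for row nodes is false as printed. We prove a corrected bound, recover the printed one with smaller exponents under three provisos, and show by examples that none of the three can be dropped.
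\end{abstract}

\section{Introduction}
Spectral methods for mixed memberships embed the nodes by singular vectors, look for the corners of a simplex or a cone, and regress every node on those corners \cite{JKL,MSC18,MSC21}. For a simplex the usual routine is successive projection (SP). Gillis and Vavasis \cite{GV} proved that it tolerates noise, and later analyses appear in \cite{Jin24,BG}. For a cone, Mao, Sarkar and Chakrabarti \cite{MSC18} introduced and analysed SVM-cone.

Qing \cite{Qing} combined the two routines into the algorithm DiMSC for the directed degree corrected mixed membership (DiDCMM) model. In the notation of Sections \ref{sec2}--\ref{sec4}, the main result of that paper, its Theorem 4.6, asserts that with probability $1-o((n_r+n_c)^{-3})$ the largest $l_1$ errors over row and column nodes obey
\begin{align}
\err_r&=O\Big(\frac{K^{5.5}\theta_{\max}^{15}\,\varpi\,\kappa^{4.5}(\Pi_r'\Pi_r)\,\kappa(\Pi_c)\,\lambda_1^{1.5}(\Pi_r'\Pi_r)}{\theta_{\min}^{15}\,\pi_{r,\min}}\Big),\label{Qr}\\
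\err_c&=O\Big(\varpi K\kappa(\Pi_c'\Pi_c)\sqrt{\lambda_1(\Pi_c'\Pi_c)}\Big).\label{Qc}
\end{align}
Here $\varpi$ is the row-wise error of the singular subspaces. The argument in \cite{Qing}, the only one we know, imports the robustness theorems for SP and SVM-cone, a matrix Bernstein inequality and a row-wise perturbation theorem. It then carries Euclidean corner errors through several matrix inverses. Our contributions are the following.
\begin{itemize}
\item[(i)] We give a proof that uses none of those results. The model is reduced to two inequalities (Lemma \ref{ideal}), from which we show directly that both routines select nearly pure nodes. One consequence of them, \eqref{star}, drives both the induction for SP and the regression step.
\item[(ii)] We repair the row bound. The proof of \cite[Lemma 4.5]{Qing} bounds the error of a scaling matrix $\hat J_*$ by a quantity that does not involve $\varpi$, and then discards it. Theorem \ref{main} controls this error. Corollary \ref{cor} deduces \eqref{Qc} as printed, and \eqref{Qr} under three provisos. The row and column corners must be correctly paired. We need $n_c=O(n_r)$, which \cite{Qing} also assumes inside the proof of its Lemma 4.3. Finally, either the edge probabilities stay away from $1$, or $\varpi$ is taken no smaller than the bound that \cite{Qing} substitutes for it.
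\end{itemize}

Several ideas are borrowed. Working with projection matrices in place of singular vectors comes from \cite{MSC18,MSC21} and is used in \cite{Qing}. For SP, the split into found and unfound vertices and the use of strong convexity are from \cite{GV}, whose one-step theorem already bounds the weights of the selected point. Our change is to make that weight bound the induction hypothesis. For SVM-cone, the population hyperplane and the plan of showing that points near it are near corners are from \cite{MSC18}; we avoid estimating the error of its normal vector. Conditioning in the $l_1$ norm is familiar from topic models \cite{AGM}.

Sections \ref{sec2} and \ref{sec3} describe the model and the algorithm. Section \ref{sec4} states the results, Section \ref{sec5} gives the counterexamples, and Section \ref{sec6} concludes. Proofs are in the appendix.

\textbf{\textit{Notations.}} Vectors are rows, $e_k$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|M\|_{\max}$ for the largest absolute entry, and $\|M\|_{2\to\infty}$ for the largest row norm. Singular values, eigenvalues and the condition number are $\sigma_k,\lambda_k,\kappa$, and $\diag(M)$ is the diagonal part of $M$. Both $a\lesssim b$ and $a=O(b)$ mean $a\le Cb$, where $C$ depends only on the constants in the hypotheses, and in particular not on $K$.

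\section{The directed degree corrected mixed membership model}\label{sec2}
There are $n_r$ row nodes, $n_c$ column nodes and $K$ communities on each side. The rows of $\Pi_r\in\mathbb R^{n_r\times K}$ and $\Pi_c\in\mathbb R^{n_c\times K}$ are probability vectors. The diagonal matrix $\Theta_r$ has positive diagonal entries $\theta_i$, and $P$ is a nonnegative $K\times K$ matrix with $P_{\max}=\|P\|_{\max}=O(1)$. Under DiDCMM, the adjacency matrix $A$ has independent Bernoulli entries and mean
\[
\Omega=\Theta_r\Pi_rP\Pi_c'.
\]
As in \cite{Qing}, two conditions are always in force.
\begin{itemize}
\item[(I1)] $P$ is invertible and $P(k,k)=1$ for all $k$.
\item[(I2)] Every $e_k$ occurs as a row of $\Pi_r$ and as a row of $\Pi_c$. Such nodes are called pure.
\end{itemize}
Put $n=n_r+n_c$, $L=\log n$, $p=\|\Omega\|_{\max}$ and $\tau=\theta_{\max}/\theta_{\min}$. Let $\pi_{r,\min}$ be the least column sum of $\Pi_r$.

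\section{Algorithm}\label{sec3}
\subsection{The Ideal Simplex and the Ideal Cone}
Let $\Omega=U\Lambda V'$ be a compact SVD, and let $\tilde A=\hat U\hat\Lambda\hat V'$ be the top-$K$ SVD of $A$. Set
\begin{gather*}
\Delta_r=\hat U\hat U'-UU',\qquad \Delta_c=\hat V\hat V'-VV',\qquad
\varpi=\max(\|\Delta_r\|_{2\to\infty},\|\Delta_c\|_{2\to\infty}),\\
\chi_r=\frac{\tau\sqrt{n_r}}{\sigma_K(\Pi_r)},\qquad \epsilon_r=\tau\sqrt{n_r}\,\varpi,\qquad
\chi_c=\frac{\sqrt{n_c}}{\sigma_K(\Pi_c)},\qquad \epsilon_c=\sqrt{n_c}\,\varpi.
\end{gather*}
We drop the subscripts $r,c$ when working on one side, and write $\pi_i$ for the membership vector of node $i$. Represent that node by
\[
x_i=\frac{\theta_{\max}\sqrt{n_r}}{\theta_i}\,\hat U(i,:)\hat U'\quad\text{(row side)},\qquad
x_i=\sqrt{n_c}\,\hat V(i,:)\hat V'\quad\text{(column side)}.
\]
On each side the $x_i$ span a space of dimension $K$.

\begin{lem}\label{ideal}
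On each side there is a matrix $B$, with rows $B_1,\dots,B_K$, such that
\begin{equation}\label{geo}
\|x_i-\pi_iB\|\le\epsilon\quad\text{for all }i,\qquad
\|z\|_1\le\|zB\|\le\chi\|z\|_1\quad\text{for all }z\in\mathbb R^K,
\end{equation}
and $(BB')^{-1}$ has nonnegative entries. Moreover, $\nu_r:=\|U\|_{2\to\infty}\le\chi_r/\sqrt{n_r}$ and $\nu_c:=\|V\|_{2\to\infty}\le\chi_c/\sqrt{n_c}$.
\end{lem}

In particular $\chi\ge1$. Call node $i$ \emph{$\delta$-pure for $k$} if $\|\pi_i-e_k\|_1=2(1-\pi_i(k))\le\delta$. Call a list of $K$ nodes \emph{$\delta$-pure} if it can be ordered as $i_1,\dots,i_K$ with each $i_k$ being $\delta$-pure for $k$.

Suppose that $i_k$ is $\delta$-pure for $k$ for every $k$ in a set $T$, and that $a\in\mathbb R^K$ is supported on $T$. Then \eqref{geo} gives, for every $z$,
\begin{equation}\label{star}
\Big\|zB-\sum_{k\in T}a_kx_{i_k}\Big\|
\ge\Big\|z-\sum_{k\in T}a_k\pi_{i_k}\Big\|_1-\epsilon\|a\|_1
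\ge\|z-a\|_1-(\delta+\epsilon)\|a\|_1.
\end{equation}

\subsection{DiMSC algorithm}
Let $\hat U_*$ be $\hat U$ with its rows scaled to unit length. DiMSC \cite{Qing} has four steps.
\begin{enumerate}
\item (SP.) Select $K$ rows of $\hat V$, each time taking one farthest from the span of those already selected. Their indices form the list $\hat{\mathcal I}_c$.
\item (SVM-cone.) Let $\hat w$ maximize $\min_i\ip{w}{\hat U_*(i,:)}$ over $\|w\|\le1$, and let $\hat b$ be the maximum. Run $K$-means on the rows in the \emph{slab} $\ip{\hat w}{\hat U_*(i,:)}\le\hat b+\gamma$. Take any one node from each cluster to form $\hat{\mathcal I}_r$.
\item Compute $\hat J_*=\diag(\hat U_*(\hat{\mathcal I}_r,:)\hat\Lambda\hat V(\hat{\mathcal I}_c,:)')$, then $\hat Z_r=\hat U\hat U_*(\hat{\mathcal I}_r,:)^{-1}\hat J_*$ and $\hat Z_c=\hat V\hat V(\hat{\mathcal I}_c,:)^{-1}$.
\item Replace each row $z$ of $\hat Z_r$ and $\hat Z_c$ by $z_+/\|z_+\|_1$, where $z_+=\max(z,0)$. This gives $\hat\Pi_r$ and $\hat\Pi_c$.
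\end{enumerate}
If a step is undefined, the affected nodes receive arbitrary probability vectors. Right multiplication by $\hat U'$ or $\hat V'$ is an isometry. So we may regard Step 1 as acting on the $x_i$, and Step 2 as acting on the $x_i/\|x_i\|$.

Two choices are not fully specified in \cite{Qing}, and we fix them.
\begin{itemize}
\item[(C1)] \emph{Clustering.} $K$-means is Lloyd's iteration with farthest-first seeds \cite{Gon}: each new seed is a point farthest from the set of earlier seeds. Either of two rules may set $\gamma$.

(a) Raise $\gamma$ from $0$ until Step 2 returns $K$ rows that are pairwise more than $\hat b$ apart. This makes precise the search for distinct clusters suggested in \cite{MSC18,Qing}, and it uses only the data.

(b) Take any $\gamma\in[\gamma_*,12\chi_r^3\epsilon_r]$, where $\gamma_*$ is the least value whose slab contains a pure node of every community. This covers the threshold of \cite{MSC18} on which the proof in \cite{Qing} relies (Remark \ref{threshold}).
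\item[(C2)] \emph{Pairing.} If both lists are $\frac14$-pure, they are ordered so that nodes in the same position are $\frac14$-pure for the same community. Without this, $\hat J_*$ does not correspond to the diagonal of $P$.
\end{itemize}

\section{Consistency results}\label{sec4}
Our only further standing assumption is the signal condition of \cite[Lemma 4.3]{Qing}.
\begin{assum}\label{signal}
$\sigma_K(\Omega)\ge C_0\sqrt{\theta_{\max}nL}$ for a sufficiently large constant $C_0$.
\end{assum}

The first lemma will control $\hat J_*$. Put $\xi=\nu_r\nu_c\sqrt{pL}/\theta_{\min}$.
\begin{lem}\label{entry}
Under Assumption \ref{signal}, the following hold with probability at least $1-n^{-4}$. We have $\|UU'A\|_{\max}\lesssim p$, and if $\epsilon_r\le\frac12$ then
\[
\|\tilde A-\Omega\|_{\max}\lesssim\theta_{\min}(\epsilon_r+\tau\epsilon_c+\xi).
\]
\end{lem}

The next three lemmas are deterministic.
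\begin{lem}\label{sp}
If $\chi_c\epsilon_c\le1/64$, then $\hat{\mathcal I}_c$ is $\delta_c$-pure with $\delta_c=16\chi_c\epsilon_c$.
\end{lem}

\begin{lem}\label{svm}
If $\chi_r^8\epsilon_r\le1/264$, then $\gamma_*\le4\chi_r^2\epsilon_r$, and $\hat{\mathcal I}_r$ is $\delta_r$-pure with $\delta_r=32\chi_r^6\epsilon_r$.
\end{lem}

\begin{lem}\label{reg}
On either side, let $i_k$ be $\delta$-pure for $k=1,\dots,K$, where $\delta+\epsilon\le\frac12$. Then every $x_i$ has a unique expansion $x_i=\sum_ka_kx_{i_k}$, and $\|a-\pi_i\|_1\le2\delta+4\epsilon$.
\end{lem}

Let $\err_r=\min_{\mathcal P}\max_i\|\hat\Pi_r(i,:)-\Pi_r(i,:)\mathcal P\|_1$, the minimum being over permutation matrices. Define $\err_c$ in the same way.

\begin{thm}\label{main}
Under DiDCMM, $\err_c\lesssim\chi_c\epsilon_c$ for every $A$. Under Assumption \ref{signal} and conventions (C1) and (C2), with probability at least $1-n^{-4}$,
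\[
\err_r\lesssim\chi_r^8\epsilon_r+\tau\chi_c\epsilon_c+\xi.
\]
\end{thm}

To compare this with \eqref{Qr}, let
\[
\varpi_0=\frac{\sqrt{\theta_{\max}KL}}{\theta_{\min}\sigma_K(P)\sigma_K(\Pi_r)\sigma_K(\Pi_c)}
\]
be the value that \cite{Qing} substitutes for $\varpi$ to obtain explicit rates.

\begin{cor}\label{cor}
The column bound \eqref{Qc} always holds, even with $\kappa(\Pi_c)$ in place of $\kappa(\Pi_c'\Pi_c)$. In the setting of Theorem \ref{main}, suppose that $n_c=O(n_r)$, and that either
\begin{itemize}
\item[(a)] $\varpi$ is replaced in the bounds by $\max(\varpi,\varpi_0)$, or
\item[(b)] $p\le1-c_0$ for a constant $c_0>0$, on which $C_0$ may depend.
\end{itemize}
Then, with probability $1-O(n^{-4})$,
\begin{equation}\label{better}
\err_r\lesssim K^{4.5}\tau^9\,\varpi\,\kappa^4(\Pi_r'\Pi_r)\,\kappa(\Pi_c)\sqrt{\lambda_1(\Pi_r'\Pi_r)},
\end{equation}
and consequently \eqref{Qr} holds.
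\end{cor}

\begin{rem}
Suppose that the off-diagonal entries of $P$ are at most $1-c$, and that the row bound of Theorem \ref{main} is small compared with $c$. Then (C2) can be met from the data. By \eqref{scale} below, it suffices to pair each $i\in\hat{\mathcal I}_r$ with the $j\in\hat{\mathcal I}_c$ that maximizes $\tilde A(i,j)$.
\end{rem}

\section{Examples}\label{sec5}
We show that each proviso on \eqref{Qr} is needed. Let $K=2$, and let $X$ consist of $m$ copies of each of the rows $(1,0)$, $(0,1)$ and $(t,t)$. Take $\Omega=XF\Pi_c'$, where $F$ is nonnegative and invertible with positive diagonal. This is a DiDCMM with $P=\diag(F)^{-1}F$ and $\Theta_r\Pi_r=X\diag(F)$. Its mixed row nodes have membership proportional to $(F(1,1),F(2,2))$. Unless stated otherwise, $\Pi_c$ consists of $m$ pure nodes per community. In every example Assumption \ref{signal} holds for large $m$, and \eqref{Qr} reads $\err_r\lesssim\varpi\sqrt m$.

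\texttt{Example 1: Pairing.} For $t=1$ and $F=I$ we have $A=\Omega$ and $\varpi=0$, yet the wrong pairing gives $\hat J_*=0$. In general the pairing cannot be learned from $A$. Take $t=\frac14$ and $F=\frac14\left(\begin{smallmatrix}3&2\\1&3\end{smallmatrix}\right)$. Swapping the columns of both $F$ and $\Pi_c$ preserves $\Omega$, (I1) and (I2), but changes the mixed membership from $(\frac12,\frac12)$ to $(\frac23,\frac13)$.

\texttt{Example 2: Many more columns than rows.} Take $t=\frac14$, $N=m^4$, $h\in\{0,\frac1{4m}\}$ and
\[
F=\begin{pmatrix}3/4+h&1/4\\1/4-h&3/4\end{pmatrix}.
\]
Choose $\Pi_c$ so that $F\Pi_c'$ has $N$ columns $(\frac34,\frac14)'$, then $N$ columns $(\frac14,\frac34)'$, and a last column $(\frac34+h,\frac14-h)'$. The two means differ in $2m$ entries, each by $\frac1{4m}$, so the two laws of $A$ are within total variation distance $\frac12$. Their mixed memberships differ by order $1/m$, and (C2) is the same rule for both when $m$ is large. Hence every estimator has $\err_r\gtrsim1/m$ with probability at least $\frac14$ under one of the laws.

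Outside the last column, every entry of $A$ has variance $\frac3{16}$. Each entry of $AA'$ has variance at most $n_c$. Markov's inequality for the squared Frobenius norm therefore gives
\[
\|AA'-\Omega\Omega'-\tfrac38NI\|=O_{\mathbb P}(m\sqrt N).
\]
Since $\sigma_2^2(\Omega)\asymp mN$, the Davis--Kahan and Weyl inequalities give $\|\Delta_r\|=O_{\mathbb P}(N^{-1/2})$ and $1/\sigma_2(A)=O_{\mathbb P}((mN)^{-1/2})$. The rows of $\hat V=A'\hat U\hat\Lambda^{-1}$ have norm at most $\sqrt{3m}/\sigma_2(A)$, and those of $V$ at most $\sqrt{3m}/\sigma_2(\Omega)$. Thus $\varpi\sqrt m=O_{\mathbb P}(m^{-3/2})$, and $\varpi_0\sqrt m=o(m^{-3/2})$. No estimator satisfies \eqref{Qr} under both laws.

\texttt{Example 3: An exceptionally small $\varpi$.} Take $t=1$ and $F=\left(\begin{smallmatrix}1-h&0\\0&1\end{smallmatrix}\right)$ with $h\in\{0,m^{-3}\}$. Under both laws, with probability at least $1-2/m$, we have $A=X\Pi_c'$ and hence $\varpi=0$. Then \eqref{Qr} would demand exact recovery of two different membership matrices from the same $A$.

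\section{Discussion and conclusion}\label{sec6}
The proof is short because it keeps corner errors in membership coordinates, where the final error is measured. It also shows why the two sides differ. Column estimates depend only on a singular subspace. Row estimates depend on $K$ entries of $\tilde A$ as well, and so inherit the column error. Like \eqref{Qr} and \eqref{Qc}, our bounds are expressed through $\varpi$, and any row-wise subspace bound can be inserted into them. We have not optimized the power of $\chi_r$.

\appendix
\section{Ideal Simplex, Ideal Cone}
\subsection{Proof of Lemma \ref{ideal}}
\begin{proof}
We treat the row side. The column side is the same argument with every $\theta_i=1$. Put $X=\Theta_r\Pi_r$, $s=\theta_{\max}\sqrt{n_r}$ and
\[
B=s(X'X)^{-1}X'.
\]
By (I1) and (I2), $X$ has rank $K$ and the same column space as $\Omega$, so $UU'=XB/s$. Thus $\pi_iB=(s/\theta_i)U(i,:)U'$, and $\|x_i-\pi_iB\|\le s\varpi/\theta_i\le\epsilon_r$. Since $BX=sI$ and the rows of $X$ have $l_1$ norm at most $\theta_{\max}$,
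\[
s\|z\|_1=\|zBX\|_1\le\theta_{\max}\|zB\|_1\le s\|zB\|.
\]
Also $\|B\|=s/\sigma_K(X)\le\chi_r$. This completes \eqref{geo} and gives $\|U(i,:)\|=\theta_i\|\pi_iB\|/s\le\chi_r/\sqrt{n_r}$. Finally, $(BB')^{-1}=X'X/s^2$ is entrywise nonnegative.
\end{proof}

\section{Proof of consistency for DiMSC}
\subsection{Proof of Lemma \ref{entry}}
\begin{proof}
Bernstein's inequality states that a sum $S$ of independent centred variables, each bounded in absolute value by $R$, satisfies $|S|\le\sqrt{2t\,\mathrm{Var}\,S}+2Rt/3$ with probability at least $1-2e^{-t}$.

Since $p\le P_{\max}\theta_{\max}$, Assumption \ref{signal} gives $\sigma_K^2(\Omega)\ge C_1pnL$, where $C_1=C_0^2/P_{\max}\ge1$. From $U=\Omega V\Lambda^{-1}$ and $V=\Omega'U\Lambda^{-1}$ we get
\begin{equation}\label{inc}
\nu_r,\nu_c\le p\sqrt n/\sigma_K(\Omega)\le\sqrt{p/(C_1L)}.
\end{equation}
Let $W=A-\Omega$, let $u$ be a row of $UU'$, and fix a vector $v$. Then $\|u\|\le\nu_r$ and $\|u\|_\infty\le\nu_r^2\le\nu_r\sqrt{p/L}$. Bernstein's inequality with $t=6L$ gives $|uWv'|\lesssim\nu_r\|v\|\sqrt{pL}$. Apply this to every $u$, with $v$ ranging over the rows of $I$ and of $VV'$. With probability at least $1-n^{-4}$,
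\[
\|UU'A\|_{\max}\le p+\|UU'W\|_{\max}\lesssim p,\qquad
\|UU'WVV'\|_{\max}\lesssim\theta_{\min}\xi.
\]
Because $\tilde A=\hat U\hat U'\tilde A=A\hat V\hat V'$, we have the identity
\[
\tilde A-\Omega=\Delta_r\tilde A+UU'A\Delta_c+UU'WVV'.
\]
The rows of $\Delta_r$ have $l_1$ norm at most $\epsilon_r/\tau$, and the columns of $\Delta_c$ have $l_1$ norm at most $\epsilon_c$. So $E=\|\tilde A-\Omega\|_{\max}$ satisfies
\[
E\le(\epsilon_r/\tau)(p+E)+O(p\epsilon_c+\theta_{\min}\xi).
\]
Now use $\epsilon_r/\tau\le\frac12$ and $p\lesssim\tau\theta_{\min}$.
\end{proof}

\subsection{Proof of Lemma \ref{sp}}
\begin{proof}
Put $\delta=16\chi\epsilon\le\frac14$. Suppose that the nodes selected so far are $i_k$, $k\in T$, where $i_k$ is $\delta$-pure for $k$ and $|T|<K$. Let $Q$ project onto the orthogonal complement of these $x_{i_k}$. Put $c_k=B_kQ$ and $M=\max_k\|c_k\|\le\chi$.

If $z$ vanishes on $T$, minimizing \eqref{star} over $a$ gives $\|zBQ\|\ge\|z\|_1$. Hence $M\ge1$, and for distinct $k,l\notin T$,
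\[
M^2-\ip{c_k}{c_l}\ge\tfrac12\|c_k-c_l\|^2\ge2.
\]
If $k\in T$, then $c_k=(e_k-\pi_{i_k})BQ+(\pi_{i_k}B-x_{i_k})Q$ has norm at most $\delta M+\epsilon\le M/2$. In that case $M^2-\ip{c_k}{c_l}\ge\frac12$ for every $l$.

The next node $i$ maximizes $\|x_iQ\|$. Comparing it with the pure nodes gives $\|\pi_iBQ\|\ge M-2\epsilon>0$. Therefore
\begin{align*}
4\chi\epsilon\ge M^2-\|\pi_iBQ\|^2
&=\sum_{k,l}\pi_i(k)\pi_i(l)\big(M^2-\ip{c_k}{c_l}\big)\\
&\ge\tfrac12\Big(1-\sum_{k\notin T}\pi_i(k)^2\Big)
\ge\tfrac12\Big(1-\max_{k\notin T}\pi_i(k)\Big).
\end{align*}
So $i$ is $\delta$-pure for some $k\notin T$, which completes the induction.
\end{proof}

\subsection{Proof of Lemma \ref{svm}}
\begin{proof}
Put $d_k=\|B_k\|\in[1,\chi]$, $u_k=B_k/d_k$, $y_i=\pi_iB/\|\pi_iB\|$ and $\hat y_i=x_i/\|x_i\|$. The inequality
\begin{equation}\label{unit}
\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|
\end{equation}
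gives $\|\hat y_i-y_i\|\le2\epsilon$. Let $t_i=\sum_k\pi_i(k)d_k\le\chi$ and $r_i=t_i/\|\pi_iB\|\ge1$. Then $y_i$ is $r_i$ times a convex combination of the $u_k$.

\emph{The ideal hyperplane.} Let $G$ be the Gram matrix of the $u_k$. By Lemma \ref{ideal}, $G^{-1}$ is entrywise nonnegative, and $G^{-1}(k,k)\ge1/G(k,k)=1$. Define
\[
b=(\mathbf 1G^{-1}\mathbf 1')^{-1/2},\qquad \beta=b^2\mathbf 1G^{-1},\qquad w=b^{-1}\sum_k\beta_ku_k.
\]
Then $\beta$ is a probability vector with $\beta_k\ge b^2$, and $w$ is a unit vector with $\ip{w}{u_k}=b$ for all $k$. By \eqref{geo}, $b=\|\sum_k\beta_ku_k\|\ge1/\chi$. For $z=e_k-e_l$ with $k\ne l$, Cauchy--Schwarz gives $4\le(zGz')(zG^{-1}z')\le\|u_k-u_l\|^2/b^2$. So the $u_k$ are at least $2b$ apart.

\emph{Pure nodes lie in a thin slab.} Since $\ip{w}{y_i}=r_ib\ge b$, we have $\hat b\ge b-2\epsilon$. (Projecting $w$ onto the span of the $\hat y_i$ makes it feasible in Step 2.) Put $g_k=\ip{\hat w}{u_k}-\hat b+2\epsilon$. A pure node $i$ of community $k$ satisfies $0\le\ip{\hat w}{\hat y_i}-\hat b\le g_k$. Also
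\[
0\le\sum_k\beta_kg_k=b\ip{\hat w}{w}-\hat b+2\epsilon\le b-\hat b+2\epsilon\le4\epsilon.
\]
Hence $|\hat b-b|\le2\epsilon<b/2$, and $\gamma_*\le\max_kg_k\le4\epsilon/b^2\le4\chi^2\epsilon$.

\emph{Nodes in a thin slab are nearly pure.} Let $i$ lie in a slab with $\gamma\le12\chi^3\epsilon$. As all $g_k\ge0$,
\[
r_i(\hat b-2\epsilon)\le\ip{\hat w}{y_i}\le\hat b+\gamma+2\epsilon,
\qquad\text{so}\qquad
1-\frac1{r_i}\le\frac{\gamma+4\epsilon}{b}\le16\chi^4\epsilon.
\]
For $k\ne l$, \eqref{geo} gives
\[
d_kd_l-\ip{B_k}{B_l}=\tfrac12d_kd_l\|u_k-u_l\|^2\ge\tfrac12d_kd_l(1/d_k+1/d_l)^2\ge2.
\]
Expanding $t_i^2-\|\pi_iB\|^2$ as a double sum, we obtain
\[
2\big(1-\max_k\pi_i(k)\big)\le2\sum_{k\ne l}\pi_i(k)\pi_i(l)
\le t_i^2-\|\pi_iB\|^2\le2t_i^2(1-1/r_i)\le32\chi^6\epsilon.
\]
So $i$ is $\delta_r$-pure for some $k$. By \eqref{unit}, $\|\hat y_i-u_k\|\le2(\epsilon+\chi\delta_r)\le66\chi^7\epsilon\le b/4$.

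\emph{Clustering.} Such a slab is thus covered by the $K$ balls of radius $b/4$ about the $u_k$. Distances within a ball are at most $b/2<\hat b$, and distances between balls are at least $3b/2>\hat b$. If $\gamma\ge\gamma_*$, every ball is occupied, so farthest-first seeding puts one seed in each. The balls are convex, so Lloyd's iteration keeps one centre in each, and Step 2 returns one node per ball. This settles rule (b). It also shows that rule (a) stops at some $\gamma\le\gamma_*$. When it stops, its $K$ points are more than $\hat b$ apart and so lie in different balls.
\end{proof}

\begin{rem}\label{threshold}
The threshold analysed in \cite{MSC18} is $(\zeta+2)\max_i\|\hat y_i-y_i\|$, where $\zeta=4/(\sqrt{\lambda_K(G)}\min_k\beta_k)$. It is at least $\gamma_*$ by Lemma 2.5 there. Both $\lambda_K(G)$ and $\min_k\beta_k$ are at least $\chi^{-2}$, so it is at most $12\chi^3\epsilon$. This comparison is not used in our proofs.
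\end{rem}

\subsection{Proof of Lemma \ref{reg}}
\begin{proof}
Taking $z=0$ in \eqref{star} shows that the $x_{i_k}$ are linearly independent, so they form a basis of the span of the $x_i$. Taking $z=\pi_i$ and using $\|a\|_1\le1+\|a-\pi_i\|_1$ gives $\epsilon\ge\frac12\|a-\pi_i\|_1-\delta-\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Step 4 at most doubles the $l_1$ distance to a probability vector $\pi$, because
\[
\big\|z_+/\|z_+\|_1-\pi\big\|_1\le\big|1-\|z_+\|_1\big|+\|z_+-\pi\|_1\le2\|z-\pi\|_1.
\]
If $z_+=0$, then $\|z-\pi\|_1\ge1$ and any output obeys the same bound.

Both errors are at most $2$. So we may assume $\chi_c\epsilon_c\le1/64$, and for the row bound also $\chi_r^8\epsilon_r\le1/264$.

Up to the order of its columns, $\hat Z_c$ has as its rows the vectors $a$ of Lemma \ref{reg}. Lemma \ref{sp} therefore gives $\err_c\le4\delta_c+8\epsilon_c\le72\chi_c\epsilon_c$.

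For rows, work on the event of Lemma \ref{entry}. By Lemmas \ref{sp} and \ref{svm} and (C2), a common reordering turns the two lists into $i_1,\dots,i_K$ and $j_1,\dots,j_K$, where $i_k$ is $\delta_r$-pure and $j_k$ is $\delta_c$-pure for $k$. The row normalizations cancel in Step 3, which leaves
\[
\hat Z_r(i,:)=\theta_i\,aD,\qquad D(k,k)=\tilde A(i_k,j_k)/\theta_{i_k}.
\]
Here $D$ is diagonal and $x_i=\sum_ka_kx_{i_k}$. Since $\Omega(i_k,j_l)/\theta_{i_k}=\Pi_r(i_k,:)P\Pi_c(j_l,:)'$,
\begin{equation}\label{scale}
\Big|\frac{\tilde A(i_k,j_l)}{\theta_{i_k}}-P(k,l)\Big|
\le P_{\max}(\delta_r+\delta_c)+\frac{\|\tilde A-\Omega\|_{\max}}{\theta_{\min}}
\lesssim\chi_r^6\epsilon_r+\tau\chi_c\epsilon_c+\xi.
\end{equation}
As $P(k,k)=1$, this bounds $\|D-I\|$. Lemma \ref{reg} gives $\|a\|_1\le3$ and
\[
\|aD-\pi_i\|_1\le2\delta_r+4\epsilon_r+3\|D-I\|.
\]
Step 4 is unaffected by the factor $\theta_i$, so the row bound follows.
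\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
The rows of $\Pi_r$ and $\Pi_c$ sum to one, so $n_r\le K\sigma_1^2(\Pi_r)$ and $n_c\le K\sigma_1^2(\Pi_c)$. Hence
\[
\chi_r\le\sqrt K\tau\kappa(\Pi_r),\quad \epsilon_r\le\sqrt K\tau\sigma_1(\Pi_r)\varpi,\quad
\chi_c\le\sqrt K\kappa(\Pi_c),\quad \epsilon_c\le\sqrt K\sigma_1(\Pi_c)\varpi.
\]
The column claim follows. If $n_c\lesssim n_r$, then $\tau\epsilon_c\lesssim\epsilon_r$, so $\err_r\lesssim(\chi_r^8+\chi_c)\epsilon_r+\xi$. The first term obeys \eqref{better}, and \eqref{better} implies \eqref{Qr} because $\pi_{r,\min}\le n_r/K\le\lambda_1(\Pi_r'\Pi_r)$. It remains to absorb $\xi$.

(a) Lemma \ref{ideal} and $\sigma_K(P)\le\sqrt KP_{\max}$ give $\xi\lesssim\tau\varpi_0$, which suffices.

(b) We show that $\varpi$ cannot be very small. Talagrand's inequality \cite{Tal} states that a convex $\ell$-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by at least $t\ell$ with probability at most $4e^{-t^2/4}$. By integration, its median is within $4\ell$ of its root mean square when the function is nonnegative.

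Let $u$ be a longest row of $UU'$, say row $i_0$, and put
\[
f=\|uA(I-VV')\|=\|uW(I-VV')\|.
\]
This is a convex $\nu_r$-Lipschitz function of $A$. By \eqref{inc}, $\nu_c^2\le\frac12$. Independence and Cauchy--Schwarz give
\[
\mathbb Ef^2=\sum_{i,j}u_i^2\,\Omega_{ij}(1-\Omega_{ij})\big(1-\|V(j,:)\|^2\big)
\ge\frac{c_0}2\sum_{i,j}u_i^2\,\Omega_{ij}
\ge\frac{c_0\|u\Omega\|^2}{2pn}\ge\frac{c_0C_1}2\nu_r^2L.
\]
For large $C_0$, it follows that $f\ge\nu_r\sqrt L$ with probability at least $1-4n^{-4}$.

On the other hand, $\hat U'(A-\tilde A)=0$ gives
\[
uA(I-VV')=uA\Delta_c-\Delta_r(i_0,:)(A-\tilde A),
\qquad\text{so}\qquad f\le\varpi(\|uA\|_1+\|A\|).
\]
Lemma \ref{entry} gives $\|uA\|_1\lesssim pn_c$. From $p^2n_rn_c\ge\sigma_K^2(\Omega)\ge pnL$ we get $p\min(n_r,n_c)\ge L$. By Bernstein's inequality, with probability $1-O(n^{-4})$ all row sums of $A$ are $O(pn_c)$ and all column sums are $O(pn_r)$. Then $\|A\|\lesssim p\sqrt{n_rn_c}$. Combining the two bounds on $f$ gives $\nu_r\sqrt L\lesssim\varpi p\sqrt{n_rn_c}$, and hence
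\[
\xi\le\nu_c\nu_r\sqrt L/\theta_{\min}\lesssim\chi_c\epsilon_r.\qedhere
\]
\end{proof}
\end{document}
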